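# Probabilistic k^m-anonymity: Tight Bounds on the Itemset Sizes That Must Be Tested

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic k^m-anonymity, introduced by Acs, Achara and Castelluccia, requires that most itemsets of each size up to m are shared by k records. Their algorithm tests all m sizes, which makes its running time quadratic in m.

In this paper, we determine how many of these tests are needed. Fix k, a test threshold and a weaker target threshold. For datasets with n records, the longest having at least 2m items, Θ(log n · log(1 + m/log n)) sizes are necessary and sufficient. For schemes that test size by size, the factor m² can thus be replaced by m·min{m, log n}, and by nothing smaller. The underlying reason is that, up to sizes of order log n, the fraction of non-anonymous itemsets can approximate any sequence, even when all records have the same length. At larger sizes it cannot change so freely. We bound how fast it can fall and, for sizes Ω(log³ n), how fast it can rise. For datasets with a sufficiently long record, both bounds are tight up to constants. All results are unconditional.

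## I. INTRODUCTION

A set-valued dataset stores a set of items for each individual, such as the cell towers that the individual has visited. A few known items often single out a record [3]. The k^m-anonymity model [2] therefore demands that every occurring set of at most m items lies in at least k records.

Acs, Achara and Castelluccia [1] relax this demand. Let ρ_ℓ be the fraction of occurring ℓ-itemsets that lie in fewer than k records. Under their uniform adversary, a dataset is σ-k^m-anonymous if ρ_ℓ ≤ 1 − σ for all ℓ ≤ m. Their algorithm enforces this for ℓ = 1, …, m in turn. The cost of size ℓ is proportional to ℓ, which gives the factor m² in their Theorem 4.

The reason given in [1] for treating every size is that some records may have fewer than m items. When σ = 1 this is the only obstacle: if all records are long, then ρ_m = 0 implies ρ_ℓ = 0 for ℓ < m. Moreover, the uniqueness measured in [1] grows with ℓ. One might hope that a test at size m suffices whenever records are long. We show that it does not, and we determine what a test at one size says about the others.

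**Contributions:** Let n be the number of records, and let k ≥ 2 be fixed.

1) We prove two inequalities between sizes ℓ ≤ m (Section IV). With θ = ℓ/m, their main terms are

$$\rho_\ell\le n^{1-\theta}\rho_m^{\theta}\qquad\text{and}\qquad \ln\frac e{\rho_\ell}\le C\,n^{1-\theta}\Big(\ln\frac e{\rho_m}\Big)^{\theta}.$$

The first has an error term that vanishes as the longest record grows. The second has an error term exponentially small in ℓ/log² n. It assumes ℓ = Ω(log³ n), θ = Ω(1), ρ_m ≥ 1/n and a record of length m ln n. Both are attained up to constants.

2) We construct datasets with prescribed values of ρ_ℓ (Section V). Any sequence ρ_1, …, ρ_m can be realized within ±η by 2k(8/η)^{2m} records of equal length. If all records have at least 2m items, the exponent 2m cannot be reduced below 2m − 1.

3) We show that, for fixed thresholds and a longest record of at least 2m items, Θ(log n · log(1 + m/log n)) sizes must be tested (Section VI-A). The leading constants match in the limit where m/log n and the ratio of the thresholds are large.

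4) We determine how far a guarantee extends beyond m, for large m and a sufficiently long record (Section VI-B). For instance, if m = n^α with 0 < α < 1, exact k^m-anonymity implies the probabilistic guarantee up to size (1 − o(1))m/(1 − α), and in general no further.

## II. RELATED WORK

Earlier work on sampling itemsets treats one size at a time. De Montjoye et al. [3] sample a record and then a subset of it. Achara et al. [4] give the uniform sampler used in [1], and Kutzkov and Pagh [5] estimate the fraction of frequent itemsets by consistent sampling. Hildebrant et al. [6] bound the number of samples needed to find quasi-identifiers in tables. We know of no earlier quantitative relation between different sizes under the uniform distribution.

Our first inequality combines Lovász's form of the Kruskal–Katona theorem [7] with the device of charging each element of a union to the first set that contains it [8]. Bollobás and Thomason [9] likewise used Kruskal–Katona to compare the levels of a monotone family.

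Our second inequality is related to the bounds of Boppana [10] and Amano [11] on the average sensitivity of CNF formulas. Those bounds control a first derivative. We need a convexity statement (Lemma 1), because the non-anonymous itemsets may form a polynomially small part of every record and still dominate the dataset. The threshold in Contribution 4 is suggested by the alteration bound for hypergraph transversals [12].

Alavi et al. [13] and Cutler and Pebody [14] constructed graphs whose independent-set counts follow prescribed patterns. We borrow their idea of combining components that dominate at different sizes. Here the object is a ratio of two counts, and the task is to minimize the number of records. Our random blocks play the role of the tribes function [15].

## III. MODEL

A dataset is a list of at most n records D_u, each a finite set of items. Records may repeat. We write T for a lower bound on the length of the longest record. Let Ω_ℓ be the set of ℓ-itemsets contained in some record.

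A generalization partitions the items. Let D̂_u ⊇ D_u be the union of the parts that meet D_u. An itemset of Ω_ℓ is *exposed* if fewer than k of the sets D̂_u contain it. Let ρ_ℓ be the exposed fraction of Ω_ℓ. As in [1], itemsets are drawn from the original data and their support is counted after generalization.

Our upper bounds hold for every generalization, while our examples use none. For k = 2 and no generalization, ρ_ℓ is the uniqueness studied in [1].

**Definition 1 (Sufficient sizes)** Let 0 < ε < ε′ ≤ 1/2. A set S ⊆ {1, …, m} is *sufficient* if the following holds for every dataset with at most n records and a record of length at least 2m, under every generalization: if ρ_ℓ ≤ ε for all ℓ ∈ S, then ρ_ℓ ≤ ε′ for all ℓ ≤ m.

Passing the tests in S then certifies σ-k^m-anonymity with σ = 1 − ε′.

We use two classical facts.

**(F1)** If a family of subsets of a t-set is closed under supersets, then the fraction of ℓ-subsets belonging to it is non-decreasing for 0 ≤ ℓ ≤ t. This follows by double counting.

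**(F2)** [7, Problem 13.31] Suppose that a family closed under subsets has $\binom y\ell$ members of size ℓ, where y ≥ ℓ is real. Then it has at least $\binom yj$ members of each size j ≤ ℓ. Consequently it has at most $\binom yj$ members of each size j with ℓ ≤ j ≤ y.

Notice that if $|\Omega_\ell|=\binom y\ell$, then no record is longer than y. Throughout, L = ln n.

## IV. BOUNDS BETWEEN SIZES

### A. How fast exposure can fall

**Theorem 1** Let $r_\ell=(\rho_\ell/n)^{1/\ell}$. For every ℓ < T,

$$\rho_{\ell+1}\ \ge\ \rho_\ell\,\frac{T r_\ell-\ell}{T-\ell}.\tag{1}$$

Consequently, r_ℓ ≤ r_m + m²/(T − m) for all ℓ ≤ m < T.

*Proof:* Assume ρ_ℓ > 0, and write $|\Omega_\ell|=\binom y\ell$, so that y ≥ T. Charge each exposed itemset to the first record containing it. The itemsets charged to u are closed under supersets inside D_u. Let t_u = |D_u|, and let π_u be the share of the exposed ℓ-itemsets charged to u.

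By (F1), passing from size ℓ to ℓ + 1 multiplies the number of exposed itemsets by at least Σπ_u(t_u − ℓ)/(ℓ + 1). By (F2), it multiplies the number of all itemsets by at most (y − ℓ)/(ℓ + 1). Hence

$$\frac{\rho_{\ell+1}}{\rho_\ell}\ge\frac{\sum_u\pi_ut_u-\ell}{y-\ell}.$$

Now $\pi_u\rho_\ell\le\binom{t_u}\ell/\binom y\ell\le(t_u/y)^\ell$. By convexity,

$$\sum_u\pi_ut_u\ \ge\ y\rho_\ell^{1/\ell}\sum_u\pi_u^{1+1/\ell}\ \ge\ y\,r_\ell .$$

The resulting bound (yr_ℓ − ℓ)/(y − ℓ) = r_ℓ − ℓ(1 − r_ℓ)/(y − ℓ) is non-decreasing in y. This proves (1).

It also gives $r_{\ell+1}^{\ell+1}\ge r_\ell^\ell\,(r_\ell-\ell/(T-\ell))$, so r_{ℓ+1} ≥ r_ℓ − ℓ/(T − ℓ). Summing over sizes proves the last claim. ∎

**Example 1** The dataset of [1] has n = 4,427,486 and T ≥ 300. If ρ_10 > 0.01, then r_10 > 0.136, and (1) gives ρ_11 > 0.001. Thus σ = 0.999 at size 11 certifies σ = 0.99 at size 10.

### B. How fast exposure can rise

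A *p-random subset* contains each element independently with probability p.

**Lemma 1** Let C_1, …, C_N be subsets of a finite set, each of size at most w, where w > 0 is real. Let P(p) be the probability that a p-random subset meets all of them. Then there are coefficients c_j ≥ 0 such that

$$P(p)=\sum_{j\ge0}c_j\big(1-(1-p)^w\big)^j\qquad(0\le p<1).$$

*Proof:* We use induction on the size of the ground set. If it is empty, P is the constant 0 or 1.

By the Margulis–Russo formula [16], P′(p) is the sum over elements e of the probability that e is pivotal. Let X be a p-random subset of the other elements. Then e is pivotal exactly when X meets every set not containing e and misses some set containing e.

Split this event according to the first missed set C_i ∋ e. That part has probability $(1-p)^{|C_i|-1}P_{e,i}(p)$. Here P_{e,i} is the probability of meeting C_h \ C_i for every h with h < i or e ∉ C_h. These sets avoid e, so the induction hypothesis applies to P_{e,i}.

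Put s = 1 − (1 − p)^w. Since ds/dp = w(1 − p)^{w−1},

$$\frac{dP}{ds}=\frac1w\sum_e\ \sum_{i:\,e\in C_i}(1-s)^{-(1-|C_i|/w)}\,P_{e,i}.$$

As |C_i| ≤ w, every factor is a power series in s with nonnegative coefficients. Integrating from s = 0, where P ≥ 0, completes the proof. ∎

**Theorem 2** For all k ≥ 2 and K ≥ 1 there are C, c > 0 such that the following holds for all large n. Suppose that CL³ ≤ ℓ ≤ m ≤ Kℓ, T ≥ mL and ρ_m ≥ 1/n. Put θ = ℓ/m and λ = ln(e/ρ_m). Then

$$\rho_\ell+e^{-c\ell/L^2}\ \ge\ \exp\big(-C\,n^{1-\theta}\lambda^\theta\big).$$

*Proof:* Implied constants depend only on k and K. Put E = n^{1−θ}λ^θ and d = ⌊ℓ/L⌋. Then 1 ≤ λ ≤ L + 1, E ≥ λ and d = Θ(m/L). The idea is that a steep rise before m would, by convexity, continue after m, and would create more itemsets than (F2) allows.

*Step 1: Classes.* Write $|\Omega_m|=\binom ym$, so that y ≥ mL. Let $b(t,j)=\binom tj/\binom yj$, which is at most (t/y)^j for t ≤ y. If y(1 − O(L/m)) ≤ t ≤ y, then every factor (t − i)/(y − i) with i < 2m is 1 − O(L/m). For such t,

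$$b(t,j)\ \ge\ b(t,j')\ \ge\ b(t,j)\,e^{-O(L(j'-j)/m)}\qquad(j\le j'\le2m).\tag{2}$$

Classify each exposed itemset x by the first record u containing it and by the set Y = {v : x ⊆ D̂_v}. There are at most n^k classes. A class i consists of those subsets of

$$X_i=D_u\cap\bigcap_{v\in Y}\hat D_v$$

that meet each of at most 2n *clauses*. The clauses are X_i \ D_v for v < u and X_i \ D̂_v for v ∉ Y.

Let t_i = |X_i| and b_i = b(t_i, m). Let f_i(j) be the fraction of j-subsets of X_i meeting all clauses, which is non-decreasing by (F1). Then ρ_m = Σ b_i f_i(m).

Discard the classes with b_i < n^{−k−2}. The remaining ones have t_i ≥ y(1 − O(L/m)), so (2) applies to them. Summing over these classes, define F(j) = Σ b_i f_i(j). Then

$$F(m)\ge\rho_m-n^{-2}\ge e^{-\lambda}.\tag{3}$$

*Step 2: Upper bounds on F.* By (F2), Σ b(t_i, m + 4d) f_i(m + 4d) ≤ 1. With (2), this gives

$$F(m+4d)=O(1).\tag{4}$$

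Also by (2), $F(\ell)\le\rho_\ell|\Omega_\ell|/\binom y\ell$. To bound this ratio, charge every itemset, exposed or not, to its first record. Then

$$|\Omega_j|\Big/\binom yj=\sum_ub(|D_u|,j)\,g_u(j),$$

where each g_u ≤ 1 is non-decreasing. The sum equals 1 at j = m.

At j = ℓ, the records with b(|D_u|, ℓ) < 1/n contribute at most 1. The others satisfy (2), so they contribute at most e^{O((1−θ)L)}. Since (1 − θ)L ≤ 2(1 − θ)ln(n/λ) ≤ 2E, we obtain

$$F(\ell)\le e^{O(E)}\rho_\ell.\tag{5}$$

*Step 3: Independent sampling.* Let H(p) = Σ b_i 𝔼 f_i(Bin(t_i, p)). The expectation is the probability that a p-random subset of X_i meets all clauses. Put

$$p_1=\frac{\ell-d}y,\qquad p_2=\frac{m+2d}y,\qquad p_3=\frac{m+3d}y .$$

The mean of Bin(t_i, p_h) lies between p_h y − O(L) ≥ p_h y − d and p_h y. By the Chernoff bound, a deviation of d from the mean has probability exp(−Ω(ℓ/L²)). We have Σ b_i ≤ n^k and ℓ ≥ CL³. For C large and c small, monotonicity of the f_i therefore gives

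$$H(p_1)\le F(\ell)+e^{-c\ell/L^2},\qquad H(p_2)\ge F(m)/2,\qquad H(p_3)\le F(m+4d)+1.\tag{6}$$

*Step 4: Convexity.* Define w by (1 − p_2)^w = λ/n, and let z_h = (1 − p_h)^w. Since p_h = O(1/L),

$$\frac{\ln(1-p_1)}{\ln(1-p_2)}=\theta+O(1/L),\qquad\frac{\ln(1-p_3)}{\ln(1-p_2)}\ge\frac{p_3}{p_2}=1+\Omega(1/L).$$

Hence z_1 = O(E/n), z_2 = λ/n and z_3 ≤ (1 − Ω(1))z_2. As θ ≥ 1/K, we also have z_1 ≤ 1/2.

Define Φ(p) like H(p), but ignore all clauses with more than w elements. Each ignored clause is missed with probability at most z_h. Increasing events are positively correlated by Harris's inequality [17], so

$$e^{-4nz_h}\Phi(p_h)\le(1-z_h)^{2n}\Phi(p_h)\le H(p_h)\le\Phi(p_h).\tag{7}$$

Combining (3), (4), (6) and (7) gives Φ(p_2) ≥ e^{−O(λ)} and Φ(p_3) ≤ e^{O(λ)}.

By Lemma 1, Φ is a nonnegative combination of the functions e^{−jξ}, where ξ = −ln(1 − (1 − p)^w). Thus ln Φ is convex in ξ. The values ξ_h = −ln(1 − z_h) satisfy ξ_3 < ξ_2 < ξ_1 = O(E/n) and ξ_2 − ξ_3 ≥ z_2 − z_3 = Ω(λ/n). Therefore

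$$\ln\Phi(p_1)\ \ge\ \ln\Phi(p_2)-\frac{\xi_1-\xi_2}{\xi_2-\xi_3}\ln\frac{\Phi(p_3)}{\Phi(p_2)}\ \ge\ -O(\lambda)-O(E/\lambda)\,O(\lambda)=-O(E).$$

By (7), H(p_1) ≥ e^{−O(E)}. The theorem now follows from (5) and (6). ∎

## V. CONSTRUCTIONS

### A. Arbitrary curves with records of equal length

**Theorem 3** Let k, m ≥ 2 and 0 < η < 1/2.

1) For all γ_1, …, γ_m ∈ [0, 1] there is a dataset with |ρ_ℓ − γ_ℓ| ≤ η for every ℓ ≤ m. It has at most 2k(8/η)^{2m} records, all of the same length, which is at least 2m.

2) Suppose that all records have at least 2m items, ρ_{m−1} ≥ 1 − η and ρ_m ≤ η. Then n ≥ 2^{1−m}((1 − η)/η)^{2m−1}.

*Proof:* 1) Choose a power of two Q with 4/η ≤ Q < 8/η. Let q = Q² and t = q^m. A *component of type j* has its own copy of the item set $\mathbb F_q^m\times\mathbb F_q$. Its records are the graphs of the q^j functions

$$a\mapsto c_0+c_1a_1+\dots+c_{j-1}a_{j-1}\qquad(a\in\mathbb F_q^m).$$

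Of these graphs, ⌊γ_j q^j⌋ appear once and the others appear k times. Take Q^{m−j} components of type j for each 1 ≤ j ≤ m. All records have length t, and there are at most kΣ_j Q^{m+j} ≤ 2kQ^{2m} of them.

Fix ℓ and let $U=Q^{m+\ell}\binom t\ell$. A component of type j has at most $q^{\min(j,\ell)}\binom t\ell$ itemsets of size ℓ. So type j contributes at most Q^{−|j−ℓ|}U in total, and |Ω_ℓ| ≤ (1 + 2/(Q − 1))U.

Call an ℓ-subset of $\mathbb F_q^m$ *generic* if the projections of its points to the first ℓ − 1 coordinates are affinely independent. The generic fraction is at least $\prod_{i=1}^{\ell-1}(1-q^{-i})\ge1-1/(q-1)$. On a generic set, the q^ℓ functions of type ℓ have distinct restrictions.

These restrictions give at least (1 − 1/(q − 1))U itemsets. Exactly a fraction ⌊γ_ℓ q^ℓ⌋/q^ℓ of them is exposed. Hence

$$|\rho_\ell-\gamma_\ell|\le\frac1q+\frac1{q-1}+\frac2{Q-1}\le\frac4Q\le\eta .$$

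2) Put ℓ = m − 1. Let V and A count the exposed and unexposed ℓ-itemsets, and let V′ and A′ be the same counts at size m. In the notation of Theorem 1, t_u − ℓ ≥ t_u/2 and π_uV ≤ t_u^ℓ/ℓ!. The argument given there yields

$$V'/V\ge(\ell!\,V/n)^{1/\ell}/(2m).$$

The unexposed itemsets are closed under subsets. Write $A=\binom y\ell$, where y ≥ m because A′ ≥ 1. By (F2),

$$A'/A\le(y-\ell)/m\le(\ell!\,A)^{1/\ell}/m.$$

With R = (1 − η)/η, we have V/A ≥ R and V′/A′ ≤ 1/R. Dividing the two bounds gives R^{−2} ≥ (R/n)^{1/ℓ}/2, which is the claim. ∎

### B. Random blocks

Let M be a large integer. A *block (ν, N, p)* has ⌊νM⌋ fresh items and N records, each an independent p-random subset of these items. An ℓ-set of the block lies in each record independently with probability p^ℓ. Its support Z is therefore binomial with mean μ = Np^ℓ, and

$$\Pr[Z\ge1]\le\mu,\qquad\Pr[Z=1]\ge\mu(1-\mu),\qquad\Pr[Z<k]\le2^k\,\mathbb E\,2^{-Z}\le2^ke^{-\mu/2}.\tag{8}$$

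Disjoint ℓ-sets behave independently. So the fraction of ℓ-sets with any given pattern of containing records has variance at most ℓ²/⌊νM⌋.

We measure counts in units of $\binom M\ell$, in which a block has ν^ℓ + o(1) sets of size ℓ. As M → ∞ with everything else fixed, all counts converge in probability, and we compute with their limits. Any finite list of strict inequalities between the limits holds in an actual dataset, whose records are as long as we please.

**Example 2 (Theorems 1 and 2 are tight)** Let n ≥ 2k and r < 1. Take k copies of one record of length M, together with n − k disjoint records of length ⌊rM⌋ on fresh items. In the limit,

$$\rho_\ell=\frac{(n-k)r^\ell}{1+(n-k)r^\ell}.$$

Thus ρ_ℓ = Θ(n^{1−θ}ρ_m^θ) whenever nr^ℓ ≤ 1.

Next take a single block (1, n, p), and let μ_ℓ = np^ℓ. If 1 ≤ μ_ℓ ≤ n/2, then

$$e^{-2\mu_\ell}\le(1-p^\ell)^{n-1}\le\rho_\ell\le2^{k+1}e^{-\mu_\ell/2}.$$

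So ln(e/ρ_ℓ) = Θ(μ_ℓ) for fixed k, and μ_ℓ = n^{1−θ}μ_m^θ holds exactly.

Combining the two examples produces a narrow peak at any chosen size.

**Lemma 2** Fix k ≥ 2 and 0 < ε < ε′ ≤ 1/2. Put

$$G=\ln(\varepsilon'/\varepsilon),\qquad G_-=\ln\big(16(G+k+6)\big),\qquad G_+=G+2 .$$

For all large n and all j ≤ m, there is a dataset of n arbitrarily long records in which ρ_j > ε′, while ρ_ℓ < ε for every ℓ ≤ m outside the interval

$$\big(\,j(1-G_-/L),\ j(1+G_+/L)\,\big).\tag{9}$$

*Proof:* Take k copies of a record with M items. They contribute one unit of unexposed itemsets at every size. Add a block with N = n − k, Np^j = 1/4 and ν^j = 20ε′.

By (8), the exposed count at size j is at least 3.75ε′, and the total count is at most 1 + 5ε′ ≤ 3.5. So ρ_j > ε′.

For another size ℓ, put τ = (ℓ/j − 1)ln(4N). Then μ = e^{−τ}/4 and ν^ℓ ≤ 20ε′e^{β|τ|}, where β = |ln(20ε′)|/ln(4N) tends to 0. Also ρ_ℓ ≤ ν^ℓ Pr[1 ≤ Z < k]. Since 4N ≥ n, a size outside (9) falls into one of two cases.

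- If τ ≥ G_+, then ρ_ℓ ≤ ν^ℓμ ≤ 5ε′e^{−(1−β)G_+} = (5e^{−2} + o(1))ε < ε.
- If τ ≤ −G_−, then μ ≥ 4(G + k + 6) and e^{β|τ|} ≤ 4μ ≤ 16e^{μ/4}. By (8), ρ_ℓ ≤ 320·2^k ε′e^{−μ/4} < ε. ∎

### C. Many peaks in one dataset

The next theorem extends the freedom of Theorem 3 to large sizes, provided that they are suitably spaced.

**Theorem 4** Fix k ≥ 2 and 0 < η < 1/2, and let n be large. Let ℓ_1 < … < ℓ_J be sizes with J ≤ n^{1/10} and

$$\ln(\ell_{j+1}/\ell_j)\ \ge\ \delta:=16\ln(7/\eta)/L .$$

For all γ_1, …, γ_J ∈ [0, 1], some dataset of at most n arbitrarily long records satisfies $|\rho_{\ell_j}-\gamma_j|<\eta$ for every j.

*Proof:* Put ζ = η/7, N = ⌊√n⌋ and B = ln(N/ζ) ≥ L/2. For each j, take a block with N records, $p_j=e^{-B/\ell_j}$ and $\nu_j=p_j^{-1/2}$. Keep ⌊γ_jN⌋ of its records once and repeat the others k times. This uses at most kJN ≤ n records.

The count of block i at size ℓ is at most

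$$\nu_i^\ell\min\{1,Np_i^\ell\}\ \le\ e^{B/2}\exp\big(-\tfrac B2\,|\ell/\ell_i-1|\big).$$

We have |ℓ_j/ℓ_i − 1| ≥ 1 − e^{−δ|i−j|} ≥ ½ min{1, δ|i − j|}. So at size ℓ_j, the blocks i ≠ j contribute at most

$$e^{B/2}\Big(2\sum_{h\ge1}e^{-B\delta h/4}+Je^{-B/4}\Big)\le e^{B/2}\big(3\zeta^2+n^{-1/40}\big)\le4\zeta^2e^{B/2}.$$

By (8), block j contributes at most ζe^{B/2}. Of this, at least (1 − ζ)ζe^{B/2} comes from itemsets lying in exactly one of its N original records. These itemsets form at least a fraction 1 − 5ζ of $\Omega_{\ell_j}$, and a fraction ⌊γ_jN⌋/N of them is exposed. The error is at most 5ζ + 1/N < η. ∎

Among 1, …, m there are Θ(L ln(1 + m/L)) sizes with this spacing. As long as that number is at most n^{1/10}, the uniqueness of a single dataset can swing that many times between 1% and 99%.

## VI. CONSEQUENCES FOR ANONYMIZATION

### A. The sizes that must be tested

**Theorem 5** Fix k ≥ 2 and 0 < ε < ε′ ≤ 1/2. For all large n and all m, the following hold.

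1) The smallest sufficient set has s* = Θ(L ln(1 + m/L)) elements.

2) The minimum of Σ_{ℓ∈S} ℓ over sufficient sets S is Θ(m·min{m, L}).

Moreover, with the constants of Lemma 2, as n → ∞ and m/L → ∞,

$$\frac{1-o(1)}{G_-+G_+}\ \le\ \frac{s^*}{L\ln(m/L)}\ \le\ \frac{1+o(1)}{G}.$$

For G ≥ 1 we have G_− + G_+ = G + ln G + O_k(1). The ratio of the two constants therefore tends to 1 as ε′/ε → ∞.

*Proof:* *Upper bounds.* Let Λ = ln(n/ε). If m ≤ 4Λ, test all sizes. Otherwise apply (1) with T = 2m. Whenever ρ_ℓ ≥ ε we have r_ℓ ≥ 1 − Λ/ℓ. Hence for 4Λ < ℓ < m,

$$\rho_\ell\ge\varepsilon\ \Longrightarrow\ \rho_{\ell+1}\ge\rho_\ell\,e^{-h_\ell},\qquad h_\ell=-\ln\Big(1-\frac\Lambda\ell-\frac\Lambda m\Big)\le\frac\Lambda\ell+\frac\Lambda m+\frac{4\Lambda^2}{\ell^2}.\tag{10}$$

Let W_ℓ = h_ℓ + … + h_{m−1}, with W_m = 0. Let S consist of

- all sizes up to 4Λ;
- the size m;
- each ℓ in between with ⌊W_ℓ/G⌋ ≠ ⌊W_{ℓ+1}/G⌋.

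Suppose that ℓ ∉ S and ρ_ℓ > ε′. The next size j in S satisfies W_ℓ − W_j < G. Applying (10) repeatedly gives ρ_j > ε′e^{−G} = ε. So S is sufficient.

Summing the bound on h_ℓ yields

$$|S|\le\frac\Lambda G\ln\frac m\Lambda+O\big(\Lambda(1+1/G)\big).$$

In the same way, each interval (x, 2x] contains O(Λ(1 + 1/G)) elements of S. Therefore

$$\sum_{\ell\in S}\ell=O\big(m\Lambda(1+1/G)\big),\tag{11}$$

with an absolute implied constant.

*Lower bounds.* By Lemma 2, a sufficient set S meets the interval (9) for every j ≤ m. For large n, this forces 1 ∈ S and max S ≥ m/2.

Let s < s′ be consecutive elements of S. No integer j can satisfy s/(1 − G_−/L) ≤ j ≤ s′/(1 + G_+/L), since its interval would miss S. Hence

$$s'\le\kappa s+2,\qquad\kappa=\frac{1+G_+/L}{1-G_-/L}=1+\frac{G_-+G_++o(1)}L .$$

So s + 2/(κ − 1) grows by a factor of at most κ from one element of S to the next. Comparing its values at 1 and at max S gives

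$$\kappa^{|S|}\ge1+m(\kappa-1)/4 .$$

This proves both lower bounds on s*.

Finally, consecutive elements differ by at most (κ − 1)m + 2. Thus Ω(min{m, L}) elements of S lie in [m/4, m], which proves the lower bound on their sum. ∎

To apply the theorem to the algorithm of [1], take ε′ = 1 − σ and ε = ε′/2, and enforce ρ_ℓ ≤ ε only for ℓ ∈ S. Further generalization never increases any ρ_ℓ, so sizes already treated stay valid. By (11), the factor m² in the running time becomes O(m log(n/(1 − σ))).

By the lower bound, no other choice of sizes is asymptotically cheaper for fixed σ. Choosing sizes adaptively from the pass/fail outcomes does not help, because the sizes tried when every test passes must form a sufficient set. This bound concerns schemes that test size by size. It is not a time lower bound for arbitrary algorithms.

### B. Adversaries who know more than m items

**Theorem 6** Fix k ≥ 2, and consider datasets with at most n records and a record of length at least mL².

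1) There is a constant C′ depending only on k with the following property. Fix 0 < ε ≤ 1/4, let n be large, and let m ≥ L⁴. Every (1 − ε)-k^m-anonymous dataset has ρ_j ≤ 1/2 for all

$$j\le m+\big(\ln\ln(1/\varepsilon)-C'\big)\,m/L .$$

This is false if −C′ is replaced by +C′.

2) Fix 0 < α < 1, and let m = ⌊n^α⌋ with n → ∞. Every k^m-anonymous dataset has ρ_j < 1/n for all j ≤ (1 − o(1))m/(1 − α). Some k^m-anonymous dataset has ρ_j > 1/2 at a size j = (1 + o(1))m/(1 − α).

*Proof:* 1) Suppose that ρ_j > 1/2 with m < j ≤ 2m. Apply Theorem 2 to the sizes m and j. Here λ < 2, so for large n we get 2ε ≥ exp(−2Cn^{1−m/j}). Hence

$$\frac{j-m}m\ \ge\ 1-\frac mj\ \ge\ \frac{\ln\ln(1/\varepsilon)-\ln(4C)}L .$$

For the converse, apply Lemma 2 with ε′ = 1/2 to the sizes up to j = ⌈m/(1 − G_−/L)⌉. All sizes up to m lie outside (9), and G_− ≤ ln ln(1/ε) + O_k(1).

2) Suppose that ρ_j ≥ 1/n with m < j ≤ m/(1 − α). Since ρ_m = 0, Theorem 2 gives Cn^{1−m/j}(L + 1) ≥ cm/L². Thus 1 − m/j ≥ α − o(1), as claimed.

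For the example, take one block (1, n, p) with M = n³ and np^m = 4m ln M. By (8), the probability that some m-set has support below k is at most M^m·2^kM^{−2m} = o(1). So with high probability the dataset is k^m-anonymous. Since p → 1, it also has a record of length at least M/2 ≥ mL².

Let j be the first size with np^j ≤ 1/4. Then j = (1 + o(1))m/(1 − α) and np^j → 1/4. The variance bound j²/M = o(1) and (8) give ρ_j ≥ 3/4 − o(1) with high probability. ∎

## VII. CONCLUSION

We determined, up to a constant factor, how many itemset sizes must be tested to certify probabilistic k^m-anonymity with fixed thresholds on datasets having a record of length at least 2m. When m is below a small multiple of log n, the algorithm of [1] cannot skip any size, even if all records are long and equally long. For larger m, a roughly geometric sequence of sizes suffices, and its density is optimal.

Some questions remain open. The leading constant in Theorem 5 is not determined for a fixed ratio ε′/ε, and Theorem 2 does not cover sizes between log n and log³ n. Our examples also use many items, so fewer tests might suffice over a small item universe.
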